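\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newcommand{\br}{{\rm BR}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Learning Forward Induction in Signaling Games by Fictitious Play with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two continuum populations of fictitious players are randomly matched to play a finite signaling game, in which the sender may act again after her message. After a match the receiver learns the sender's type and action. The sender learns the answer to her own message and, with probability $q\in(0,1)$ for each other message, how some receiver would answer it. We prove that for every memory factor in $(0,1)$, and all priors of finite mean that are diffuse on the receivers' side, the share of outcomes up to time $T$ that are not extensive-form rationalizable is $O(T^{-c})$. Thus myopic agents, who make no mistakes and do not know their opponents' payoffs, carry out every round of forward induction. If the memory factor is small, and $q$ is no larger than it but not exponentially small, play also cannot remain near a pure outcome with strict on-path answers that fails the iterated intuitive criterion. The convergence theorem is false without forgetting, and it is false for $q=0$ and for $q=1$.
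\end{abstract}

\begin{keyword}
Fictitious play \sep learning in large populations \sep forward induction \sep extensive-form rationalizability
\end{keyword}

\end{frontmatter}

\section{Introduction}

The outcome of a game often depends on what the players expect after a move that is seldom made. According to the principle of forward induction, such a move should be given a rational explanation whenever it has one. The standard example, from Kohlberg \& Mertens (1986) and van Damme (1989), is the game in Table \ref{table:out}. A sender who gives up the sure payoff 2 cannot intend to play $a_2$. The receiver should therefore answer $b_1$, and so the sender should enter. This rules out the Nash equilibrium in which she stays out for fear of $b_2$.

Iterating this reasoning leads to the extensive-form rationalizability (EFR) of Pearce (1984). Battigalli \& Siniscalchi (2002) extended it to incomplete information and related it to the intuitive criterion of Cho \& Kreps (1987). Its predictions can be very sharp. Ben-Porath \& Dekel (1992) showed that a player who is able to burn money obtains her favorite outcome without burning any, provided that this outcome is a strict equilibrium.

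It is natural to ask whether simple learning can replace such reasoning. For iterated strict dominance in the normal form it can, by the theorem of Milgrom \& Roberts (1991). For forward induction much of the evidence is negative. Classical fictitious play (FP) can stay at the outside option of Table \ref{table:out} forever. The higher order dynamics of Laraki \& Mertikopoulos (2013) add one round of weak dominance. Clark, Fudenberg \& He (2022) show that models of rational learning do not in general justify forward induction.

The positive results known to us are of two kinds. The first kind lets unused parts of strategies drift, by mutations in N\"oldeke \& Samuelson (1993), or by free choice among best replies in Hurkens (1995). Hurkens's forgetful players reach a minimal set closed under best replies; see also Aurell \& Karreskog (2020). Such sets solve the game in Table \ref{table:out} and the money burning game (Hurkens, 1996), but in other games they contain outcomes that EFR excludes. The second kind, due to Fudenberg \& He (2018) and Clark \& Fudenberg (2021), derives refinements in signaling games from the steady states of patient Bayesian agents who experiment optimally.

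Our starting point is the model of Perepelitsa (2019), in which randomly matched agents keep private counts of their opponents' play and discount them by a memory factor $\mu$. Related population models appear in Hopkins (1999) and Fudenberg \& Takahashi (2011). Perepelitsa compares learning with $\mu>0$ and with $\mu=0$ through a transport equation, and in both cases arrives at the best response dynamics of Gilboa \& Matsui (1991). The transport equation replaces each observation by its mean. We keep the individual observations, and find that the memory factor decides whether the population learns forward induction.

We use the same updating rule in a signaling game. A sender sees the answer to her own message, and hears about each other message with probability $q$. The main result, Theorem \ref{th:efr}, holds for all $\mu,q\in(0,1)$ and all initial distributions of finite mean in which the receivers' beliefs are diffuse. It states that in every finite signaling game the outcomes that are not extensive-form rationalizable have long-run frequency zero. It assumes neither generic payoffs nor convergence of play. We know of no earlier learning process with this property. Theorem \ref{th:ic} adds the iterated intuitive criterion, for pure outcomes with strict on-path answers, when $\mu$ is small and $e^{-c/\mu}\le q\le\mu$.

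The mechanism is visible in Table \ref{table:out}. Suppose that nobody enters, and that a few receivers happen to be ready to answer $b_1$. A sender who has heard nothing about entry for a while has forgotten most of her evidence, so one report from such a receiver makes her enter. The receiver whom she meets learns to answer $b_1$. This lesson lasts, because forgetting scales all counts equally and leaves conditional beliefs unchanged. So the favorable receivers multiply at a rate proportional to their number.

That small samples can upset an equilibrium is an idea of Sandholm (2001) and Oyama, Sandholm \& Tercieux (2015). The difficulty here is to iterate the effect. Moves deleted in earlier rounds may die out so slowly that every receiver meets them infinitely often, and they erode the favorable minority. We show that this erosion is subexponential, while the minority grows exponentially whenever the senders are too pessimistic.

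The results concern time averages, continuum populations, and games with one signaling stage. The partial feedback is a departure from Perepelitsa's model, where the whole strategy of the opponent is seen. It cannot simply be dropped: Theorem \ref{th:sharp} shows that the main result fails for $q=1$, as well as for $q=0$ and for $\mu=0$.

Section \ref{model} sets up the model and the elimination procedure. The basic estimates are in sections \ref{receivers} and \ref{senders}, and they are applied in sections \ref{memory} and \ref{intuitive}. Section \ref{nomemory} treats the excluded values of the parameters. In the Appendix the model is derived from the process with finitely many agents.

\begin{table}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & $b_1$ & $b_2$ \\
Out & (2,\,2) & (2,\,2) \\
In, $a_1$ & (3,\,1) & (0,\,0) \\
In, $a_2$ & (0,\,0) & (1,\,3) \\
\bottomrule
\end{tabular}
\caption{Battle of the sexes with an outside option. The sender chooses a row. \label{table:out}}
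\end{table}

\section{The Model}
\label{model}

A \emph{signaling game} is played as follows. Nature draws the sender's type $\theta$ with probability $\tau_\theta>0$, and the sender chooses a message $m$. The receiver sees the message but not the type. Then, simultaneously, the sender chooses an action $a\in A_m$ and the receiver an answer $b\in B_m$. All sets are finite. We call $r=(\theta,m,a)$ a \emph{move} and $(r,b)$ an \emph{outcome}, and write $R_m$ for the set of moves with message $m$. The payoffs $u(r,b)$ of the sender and $v(r,b)$ of the receiver are arbitrary. Ordinary signaling games have $|A_m|=1$. Games with an outside option and money burning games have a single type.

For a belief $\xi\in\Delta(B_m)$ let
\[
V_{\theta m}(\xi)=\max_{a\in A_m}u((\theta,m,a),\xi)
\]
be the value of message $m$ to type $\theta$. For a nonempty $D\subset R_m$ let $\br_m(D)$ be the set of answers that are best replies to some belief in $\Delta(D)$.

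A sender keeps, for each message $m$, a vector $x_m$ of positive counts indexed by $B_m$. Her belief $\hat x_m$ is this vector divided by its sum. A receiver keeps a vector $y$ of positive counts indexed by all moves. His belief $\hat y_m$ is the restriction of $y$ to $R_m$, divided by its sum. Agents play best replies to their beliefs. Ties are broken by fixed orderings of the pairs $(m,a)$ and of the answers.

The type is drawn anew in each match. After the match the receiver records the move $r$, and the sender records the answer she got. For each other message a coin with probability $q$ of heads is tossed, and on heads she records the answer that an independently chosen receiver would give to it. The counts are updated by the rule
\begin{equation}
\label{rule}
x_m'=(1-\mu)x_m+I_m e_{b_m},\qquad y'=(1-\mu)y+e_r,
\end{equation}
where $e$ denotes a unit vector, and $I_m$ is 1 if an answer $b_m$ was recorded and 0 otherwise. This is the rule of Perepelitsa (2019) with unit increment. We write $\lambda=1-\mu$.

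\subsection{Distribution of priors}
\label{priors}

The state of the two populations is a pair of probability measures $f^S_t$, $f^R_t$ on the counts. They determine the probability $p_r(t)$ that a random sender with a random type makes the move $r$, and the distribution $\beta_m(t)$ of the receivers' answers to $m$. The outcome $(r,b)$ has frequency $p_r(t)\beta_{m,b}(t)$. We write $p_D=\sum_{r\in D}p_r$ and $p_m=p_{R_m}$.

Each agent is matched at the times of a Poisson process of rate one. A receiver matched at time $t$ sees a move with law $p(t)$. A sender matched at time $t$ is given a type and, for every $m$, a coin and an answer $b_m$ with law $\beta_m(t)$. Given the matching times, all these data are independent. She has $I_m=1$ if she sent $m$ or if the coin of $m$ shows heads. Thus, for bounded measurable $\varphi$,
\begin{equation}
\label{kinetic}
\begin{split}
\frac{d}{dt}\int\varphi\,df^S_t&=\int\EE\,[\varphi(x')-\varphi(x)]\,df^S_t(x),\\
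\frac{d}{dt}\int\varphi\,df^R_t&=\sum_r p_r(t)\int[\varphi(\lambda y+e_r)-\varphi(y)]\,df^R_t(y).
\end{split}
\end{equation}
This system has a unique solution for all initial data (see Appendix).

We call the initial data \emph{admissible} if two conditions hold. First, in each population the mean total count is at most some $W<\infty$. Second, the receivers' beliefs are \emph{diffuse}: for every $m$, $r\in R_m$ and $\gamma>0$, a positive share of receivers have $\hat y_{m,r}\ge1-\gamma$. This holds whenever their beliefs have a positive density, however small it may be.

\subsection{Rationalizable outcomes}
\label{efr}

Fix numbers $g_\theta\in[-\infty,\infty)$. Start with $R^0_m=R_m$, $B^0_m=B_m$, and define
\begin{align*}
g^k_\theta&=\max\Big\{g_\theta,\ \max_m\min_{\xi\in\Delta(B^k_m)}V_{\theta m}(\xi)\Big\},\\
R^{k+1}_m&=\big\{r=(\theta,m,a):\ u(r,\xi)=V_{\theta m}(\xi)\ge g^k_\theta\ \text{ for some }\xi\in\Delta(B^k_m)\big\},\\
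B^{k+1}_m&=\br_m(R^k_m)\ \text{ if }R^k_m\ne\emptyset,\qquad B^{k+1}_m=B^k_m\ \text{ otherwise.}
\end{align*}
So $R^{k+1}=\bigcup_mR^{k+1}_m$ consists of the moves that are optimal, and yield at least $g_\theta$, against some beliefs on the surviving answers to all messages. The receiver explains each message by the surviving moves for as long as there are any. By induction the sets decrease with $k$, so they are eventually equal to some $R^\infty_m$, $B^\infty_m$.

For $g\equiv-\infty$ this is the EFR procedure, and an outcome $(r,b)$ is \emph{extensive-form rationalizable} if $r\in R^\infty_m$ and $b\in B^\infty_m$. With several types it is the version of Battigalli \& Siniscalchi (2002), in which the receiver is not assumed to know $\tau$. Finite $g$ will be used in section \ref{intuitive}.

Say that a belief is \emph{concentrated} on a set if it gives the complement weight at most $\gamma$. We fix a small $\eta>0$, and then a small $\gamma\in(0,1/3)$, so that the following properties hold for all $k,\theta,m$.
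\begin{itemize}
\item[(P1)] Every best reply to a belief concentrated on $D\subset R_m$ lies in $\br_m(D)$.
\item[(P2)] If $\xi$ is concentrated on $B^k_m$, $r=(\theta,m,a)$, and $u(r,\xi)=V_{\theta m}(\xi)\ge g^k_\theta-\eta$, then $r\in R^{k+1}_m$.
\item[(P3)] Conditioning a belief on a set on which it is concentrated changes $V_{\theta m}$ by at most $\eta$.
\end{itemize}
Properties (P1) and (P2) hold for all small $\eta,\gamma$ by compactness, since only finitely many sets and numbers $g^k_\theta$ occur. Property (P3) holds if $\gamma(\max u-\min u)\le\eta$.

In sections \ref{receivers}--\ref{intuitive} we assume that $\mu,q\in(0,1)$ and that the initial data are admissible. Let $\sigma_0>0$ be the smallest of the shares in the definition of diffuse beliefs, for our $\gamma$. Let $K$ be the least integer with $2\lambda^K\le\gamma\mu$. For a horizon $T>0$ and a window length $L\ge1$ put
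\begin{equation}
\label{constants}
\Gamma=\frac{L^3}{q\mu(1-q)^K},\qquad
\chi=e^{K-L/4}+e^{-qL/2}+\frac{1+W+\log(1/\sigma_0)}{T}.
\end{equation}
We write $\av{F}=T^{-1}\int_0^TF\,dt$. The \emph{window} of $t$ is $J_t=[t-L,t]\cap[0,\infty)$. Constants $C$ depend only on the game and on $g,\eta,\gamma$.

\subsection{Beliefs of the receivers}
\label{receivers}

In this section and the next we fix $k\ge1$ and a message $m$. Let $D$ be the last nonempty set among $R^0_m,\dots,R^{k-1}_m$. Then
\[
B^k_m=\br_m(D),\qquad R^{k+1}_m\subset R^k_m\subset D.
\]
Put
\[
\eps=p_m-p_D,\qquad E(t)=\int_0^t\eps\,ds,\qquad Q=E(T)+T\chi.
\]
Call a receiver \emph{prepared} if $\hat y_m$ is concentrated on $D$. By (P1) his answer to $m$ lies in $B^k_m$. Let $\sigma(t)$ be the share of prepared receivers and $z=1-\sigma$. Note that $\sigma(0)\ge\sigma_0$. Let $\omega(t)$ be the oscillation of $z$ on $J_t$. Finally, let $\rho(t)$ be the share of receivers whose unnormalized count on $R_m\setminus D$ exceeds $\gamma$.

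\begin{lemma}
\label{lem:rec}
We have
\begin{equation}
\label{sigma}
\dot\sigma\ge p_D\,(z-\rho)_+-\eps\sigma,
\end{equation}
and
\begin{equation}
\label{recbounds}
\int_0^T\rho\,dt\le\frac{CQ}{\mu},\qquad\int_0^Tp_mz\,dt\le\frac{CQ}{\mu},\qquad\int_0^T\omega\,dt\le CLQ.
\end{equation}
\end{lemma}

\begin{proof}
A move with another message does not change $\hat y_m$. A move in $D$ leaves a prepared receiver prepared. It also prepares every receiver whose count on $R_m\setminus D$ is at most $\gamma$, because his total on $R_m$ becomes at least one. The remaining moves arrive at rate $\eps$. This proves \eqref{sigma}.

The mean count $Y$ on $R_m\setminus D$ satisfies $\dot Y=\eps-\mu Y$, so $\mu\int_0^TY\le W+E(T)$. Since $\rho\le Y/\gamma$, the first bound follows. Integrating \eqref{sigma} gives $\int_0^Tp_D(z-\rho)_+\le1+E(T)$. The second bound now follows from $p_mz\le\eps+p_D(z-\rho)_++\rho$. Since $\dot\sigma\ge-\eps$ and $0\le\sigma\le1$, the total variation of $\sigma$ on $[0,T]$ is at most $1+2E(T)$. As $\omega(t)\le\int_{J_t}|\dot\sigma|$, this gives the third bound.
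\end{proof}

\subsection{Beliefs of the senders}
\label{senders}

Call a sender \emph{misinformed} about $m$ if $\hat x_m$ is not concentrated on $B^k_m$. Call her a \emph{pessimist} for type $\theta$ if
\[
\max_nV_{\theta n}(\hat x_n)<g^k_\theta-\eta.
\]
Let $\kappa(t)$ and $\pi^k_\theta(t)$ be the shares of these two kinds of senders. Let $n^k_m(t)$ be the frequency with which $m$ is sent by a sender misinformed about it. By (P2), the frequency $\eps_{k+1}$ of moves outside $R^{k+1}$ satisfies
\begin{equation}
\label{split}
\eps_{k+1}\le\sum_mn^k_m+\sum_\theta\pi^k_\theta.
\end{equation}
We will estimate both kinds of terms.

For $t\ge L$, call a sender \emph{exceptional} if her total count for some message exceeds $2/\mu$ at time $t-L$, or if she has fewer than $K$ matches in the first half of $J_t$, or if the coin of some message never shows heads in the second half. Let $\delta(t)$ be the probability of this event, and put $\delta(t)=1$ for $t<L$.

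After $j$ matches a total count is at most $1/\mu$ plus $\lambda^j$ times the initial total. So by Markov's inequality the first event has probability at most $\mu We^{-\mu(t-L)}$. The second has probability at most $e^{K-L/4}$, by the exponential Markov inequality. The third has probability at most $Ce^{-qL/2}$. Hence
\begin{equation}
\label{delta}
\int_0^T\delta\,dt\le L+W+CT\chi\le CLQ.
\end{equation}
Note that a total count that is at most $2/\mu$ remains so.

Suppose that a sender is not exceptional and that all answers to $m$ drawn for her in $J_t$ lie in $B^k_m$. She records one of them in the second half of the window. At that moment her count outside $B^k_m$ is at most $2\lambda^K/\mu\le\gamma$, and her total is at least one. So her belief is concentrated on $B^k_m$, and it stays concentrated until time $t$. Therefore
\begin{equation}
\label{kappa}
\kappa(t)\le\delta(t)+\int_{J_t}z\,ds\le\delta(t)+L\big(z(t)+\omega(t)\big).
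\end{equation}

The next lemma is the main step. It shows that pessimists produce moves in $D$ at a rate that is \emph{linear} in the share of prepared receivers. All the error terms are multiplied by this share, which may be extremely small.

\begin{lemma}
\label{lem:seed}
Suppose that
\begin{equation}
\label{attain}
g^k_\theta=\min_{\xi\in\Delta(B^k_m)}V_{\theta m}(\xi).
\end{equation}
Then
\[
p_D(t)\ge\tau_\theta\,q\,\phi(t)\min_{J_t}\sigma,\qquad
\phi(t)=\Big((1-q)^K\pi^k_\theta(t)-\delta(t)-2\int_{J_t}p_m\,ds\Big)_+.
\]
\end{lemma}

\begin{proof}
If $t<L$, or if $m$ is the only message, then $\phi(t)=0$. Otherwise consider a random sender and her last $K$ matches before $t$. Introduce an auxiliary sender who starts these matches with the same counts and is given the same types, coins and answers, but who may not send $m$ in them. Let $A$ be the event that
\begin{itemize}
\item[(i)] these $K$ matches exist and lie in $J_t$;
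\item[(ii)] the total count for $m$ just before them is at most $2/\mu$;
\item[(iii)] at time $t$ the auxiliary sender has $V_{\theta n}<g^k_\theta-\eta$ for all $n\ne m$.
\end{itemize}
Let $S$ be the event that the true sender sends $m$ during $J_t$, so that $\PP(S)\le\int_{J_t}p_m$. Outside $S$ the two senders make the same choices, because ties are broken by a fixed ordering, and so they have the same counts. Hence
\[
\PP(A)\ge\pi^k_\theta(t)-\delta(t)-\PP(S).
\]

Let $H$ be the event that the coin of $m$ shows tails in the first $K-1$ of the $K$ matches. The event $A$ does not depend on the coins and answers for $m$ in these matches. So $\PP(A\cap H)=(1-q)^{K-1}\PP(A)$, and
\[
\PP\big((A\cap H)\setminus S\big)\ge\phi(t).
\]
The event $(A\cap H)\setminus S$ does not depend on the coin and the answer for $m$ in the last match, since the message is chosen before they are seen. Conditionally on everything else, this coin shows heads and this answer lies in $B^k_m$ with probability at least $q\min_{J_t}\sigma$.

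When all this happens, $x_m(t)$ consists of one unit on $B^k_m$ and a remainder of total at most $2\lambda^K/\mu\le\gamma$. So $\hat x_m$ is concentrated on $B^k_m$. By (P3) and \eqref{attain}, $V_{\theta m}(\hat x_m)\ge g^k_\theta-\eta$, which exceeds the value of every other message. As type $\theta$ she would therefore send $m$, and by (P2) her move would lie in $R^{k+1}_m\subset D$.
\end{proof}

\begin{lemma}
\label{lem:send}
We have $\int_0^T(n^k_m)^2dt\le C\Gamma Q$. If \eqref{attain} holds, then also $\int_0^T(\pi^k_\theta)^2dt\le C\Gamma Q$.
\end{lemma}

\begin{proof}
Since $n^k_m\le\min(p_m,\kappa)$, inequality \eqref{kappa} gives $(n^k_m)^2\le\delta+Lp_mz+L\omega$. The first claim follows from \eqref{recbounds} and \eqref{delta}.

Now assume \eqref{attain} and write $\pi=\pi^k_\theta$. By (P3) every pessimist is misinformed about $m$. So $\pi\le\kappa$, and
\begin{equation}
\label{pisquare}
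\pi^2\le\delta+L\pi z+L\omega.
\end{equation}
It remains to estimate the integral of $\pi z$.

By \eqref{sigma} the function $w=\sigma e^{E}$ is nondecreasing. Hence $\min_{J_t}\sigma\ge w(t-L)e^{-E(t)}$ for $t\ge L$. Combining \eqref{sigma} with Lemma \ref{lem:seed}, we get for $t\ge L$
\[
\dot w(t)\ge\psi(t)\,w(t-L),\qquad\psi=\tau_\theta\,q\,\phi\,(z-\rho)_+\in[0,1].
\]
Also $\psi=0$ on $[0,L)$. Put $t_j=\min(jL,T)$ and $\Psi_j=\int_{t_j}^{t_{j+1}}\psi\le L$. For $j\ge1$,
\[
w(t_{j+1})\ge(1+\Psi_j)\,w(t_{j-1}).
\]
Take logarithms, use $\log(1+\Psi_j)\ge\Psi_j/(1+L)$, and sum over $j$. Since $w(T)\le e^{E(T)}$ and $w(0)\ge\sigma_0$,
\begin{equation}
\label{entropy}
\int_0^T\psi\,dt\le2(1+L)\log\frac{w(T)}{w(0)}\le4LQ.
\end{equation}

From the definitions of $\phi$, $\psi$ and $\omega$,
\[
(1-q)^K\pi z\le\frac{\psi}{\tau_\theta q}+\rho+\delta+2\int_{J_t}p_mz\,ds+2L\omega.
\]
By \eqref{recbounds}, \eqref{delta} and \eqref{entropy}, the integral of the right-hand side over $[0,T]$ is at most $CL^2Q/(q\mu)$. Substituting in \eqref{pisquare} proves the second claim.
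\end{proof}

\subsection{Learning with a positive memory factor}
\label{memory}

We now iterate the estimates. Let $\pi^*_\theta$ be the share of senders with $\max_nV_{\theta n}(\hat x_n)<g_\theta-\eta$, and put
\[
\chi_*=\chi+\sum_\theta\av{\pi^*_\theta}.
\]
For $g\equiv-\infty$ we have $\chi_*=\chi$.

\begin{lemma}
\label{lem:iter}
For every $k\ge0$,
\[
\av{\eps_{k+1}}+\sum_\theta\av{\pi^k_\theta}\le C\,\Gamma\,\chi_*^{2^{-k}},
\]
where $C$ may also depend on $k$.
\end{lemma}

\begin{proof}
Since $\Gamma\ge1$, we may assume that $\chi_*\le1$. For $k=0$ nobody is misinformed, and $\pi^0_\theta\le\pi^*_\theta$. So the claim follows from \eqref{split}, which holds for $k=0$ as well.

Let $k\ge1$. For every message we have $\eps\le\eps_k$, and so $Q/T\le\av{\eps_k}+\chi$. For every type, either $g^k_\theta=g_\theta$, in which case $\pi^k_\theta=\pi^*_\theta$, or \eqref{attain} holds for some $m$. Lemma \ref{lem:send}, the Cauchy--Schwarz inequality and \eqref{split} give
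\[
\av{\eps_{k+1}}+\sum_\theta\av{\pi^k_\theta}\le C\chi_*+C\sqrt{\Gamma\,(\av{\eps_k}+\chi)}.
\]
The claim follows by induction.
\end{proof}

\begin{theorem}
\label{th:efr}
For every finite signaling game there is $c>0$ with the following property. Let $\mu,q\in(0,1)$ and let the initial data be admissible. Let $\mathcal N(t)$ be the frequency at time $t$ of the outcomes that are not extensive-form rationalizable. Then
\[
\frac1T\int_0^T\mathcal N(t)\,dt=O(T^{-c}),\qquad T\to\infty.
\]
The implied constant depends on the game, $\mu$, $q$, $W$ and $\sigma_0$.
\end{theorem}

\begin{proof}
Take $g\equiv-\infty$, and $k\ge1$ so large that $R^k=R^\infty$ and $B^k_m=B^\infty_m$ for all $m$. An answer outside $B^k_m$ is given only by an unprepared receiver. So $\mathcal N\le\eps_k+\sum_mp_mz_m$, where $z_m$ is the function $z$ of message $m$. By Lemmas \ref{lem:rec} and \ref{lem:iter},
\[
\av{\mathcal N}\le C\mu^{-1}\Gamma\chi^{2^{-k}}
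\]
whenever $\chi\le1$. Choose $L=\log^2T$. Then $\chi=O(1/T)$ and $\Gamma=O(\log^6T)$, so any $c<2^{-k}$ will do.
\end{proof}

When EFR selects a single outcome, the theorem says that the population learns it from every admissible start. This is the case in Table \ref{table:out}. It is also the case in the games of Ben-Porath \& Dekel (1992).

Consider a finite bimatrix game in which a profile $(a^*,b^*)$ pays the sender $u^*$, while all other profiles pay her between $u_0$ and $u^*-d$, with $d>0$. Suppose that $b^*$ is the unique best reply to $a^*$. Before the game, let the sender publicly burn an amount $ms$, $m\in\{0,\dots,n\}$, where $0<s<d$ and $ns\ge u^*-u_0$.

\begin{corollary}
\label{cor:burn}
In this game, for all $\mu,q\in(0,1)$ and all admissible initial data, the share of matches up to time $T$ in which nothing is burned and $(a^*,b^*)$ is played is $1-O(T^{-c})$.
\end{corollary}

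\begin{proof}
We repeat the argument of Ben-Porath and Dekel for our procedure. By induction, $b^*\in B^k_m$ for all $k,m$, and every nonempty $R^k_m$ contains $(m,a^*)$. Let $g^\infty\ge u_0$ be the limit of $g^k$, and suppose that $g^\infty<u^*$. Take the largest $m$ with $u^*-ms>g^\infty$. Then $m<n$ and
\[
u^*-d-ms<u^*-(m+1)s\le g^\infty.
\]
Hence $R^\infty_m=\{(m,a^*)\}$ and $B^\infty_m=\{b^*\}$. This gives $g^\infty\ge u^*-ms$, a contradiction. So $g^\infty=u^*$, the only surviving move is $(0,a^*)$, and $B^\infty_0=\{b^*\}$.
\end{proof}

\subsection{Small memory factor and the intuitive criterion}
\label{intuitive}

If play stays near one outcome, the senders can count on its payoffs, and this starts a further elimination. By a \emph{pure outcome with strict answers} we mean a choice of moves $r_\theta=(\theta,m_\theta,a_\theta)$, one for each type, with the following property. Under $p^*=\sum_\theta\tau_\theta e_{r_\theta}$, the receiver has a unique best reply $b^*_m$ to each message that is used. Put $u^*_\theta=V_{\theta m_\theta}(b^*_{m_\theta})$. For an equilibrium outcome this is the payoff of type $\theta$.

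Run the procedure of section \ref{efr} with $g=u^*$. We say that the outcome \emph{fails the iterated intuitive criterion} if $g^k_\theta>u^*_\theta$ for some $k$ and $\theta$; compare Cho \& Kreps (1987) and Sobel, Stole \& Zapater (1990).

In an ordinary signaling game this includes every failure of the one-step criterion. Indeed, suppose that $g^k=u^*$ for all $k$. Then $R^2_m$ is the set of types for which $m$ is not equilibrium dominated, and if it is nonempty, $B^3_m=\br_m(R^2_m)$. The equality $g^3=u^*$ says that no type gains against all of these answers, which is the one-step criterion.

\begin{theorem}
\label{th:ic}
Suppose that a pure outcome $p^*$ with strict answers fails the iterated intuitive criterion. There are $\alpha,c>0$, depending only on the game, such that if
\[
0<\mu\le c,\qquad e^{-c/\mu}\le q\le\mu,
\]
then for all admissible initial data the set $\{t:\ |p(t)-p^*|_\infty>\alpha\}$ has positive lower density.
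\end{theorem}

\begin{proof}
Choose $\alpha\le\frac12\min_\theta\tau_\theta$ so small that every receiver with $|\mu y-p^*|_\infty\le3\alpha$ answers $b^*_m$ to each used message. Take $g=u^*$, fix $k$ and $\theta$ with $g^k_\theta>u^*_\theta$, and choose $\eta$ so that $g^k_\theta>u^*_\theta+2\eta$. Let $X$ be the set in the statement. Suppose that $\av{1_X}\to0$ along a sequence $T\to\infty$. All limits below are taken along this sequence.

Put $L=1/(q\mu^2)$, so that $\mu^{-3}\le L\le e^{3c/\mu}$. We have $K\le1+\mu^{-1}\log(2/(\gamma\mu))$ and $(1-q)^K\ge\lambda^K\ge\lambda\gamma\mu/2$. Hence, for small $c$,
\[
\Gamma\le CL^4,\qquad\limsup\chi\le2e^{-1/\mu},\qquad\limsup\av\delta\le Ce^{-1/\mu}.
\]

Consider a receiver who has total count at most $2/\mu$ at time $t-L$, at least $K$ matches in $J_t$, and no match in $J_t\cap X$. If $r_0,r_1,\dots$ are his latest observations, then
\[
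\mu y(t)=\sum_{j<K}\mu\lambda^je_{r_j}+\text{a remainder of total at most }2\lambda^K.
\]
Given the matching times, the $r_j$ are independent, with laws within $\alpha$ of $p^*$. The weights $\mu\lambda^j$ sum to $1-\lambda^K$, and their squares sum to at most $\mu$. For small $c$ we have $3\lambda^K\le\alpha$. So, by Hoeffding's inequality, $|\mu y-p^*|_\infty\le3\alpha$ except with probability $Ce^{-c_1/\mu}$, where $c_1=2\alpha^2$.

The conditions imposed on the receiver fail with probability at most $\mu We^{-\mu(t-L)}+e^{K-L/4}+|J_t\cap X|$. Therefore the share $\nu(t)$ of receivers who do not answer $b^*_m$ to every used message satisfies
\[
\limsup\av\nu\le Ce^{-c_1/\mu}.
\]

Let $\kappa^*$ be the share of senders whose belief about some used message $m$ is not concentrated on $\{b^*_m\}$. The proof of \eqref{kappa} gives $\kappa^*(t)\le\delta(t)+C\int_{J_t}\nu$, and so
\[
\limsup\av{\kappa^*}\le CLe^{-c_1/\mu}.
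\]
By (P3), for all other senders and every type $\theta'$, the value of $m_{\theta'}$ is within $\eta$ of $u^*_{\theta'}$. Thus $\pi^*_{\theta'}\le\kappa^*$, and Lemma \ref{lem:iter} gives
\[
\limsup\av{\pi^k_\theta+\kappa^*}\le CL^5e^{-2^{-k}c_1/\mu}\le Ce^{(15c-2^{-k}c_1)/\mu}<\tfrac12,
\]
if $c$ is small enough.

On the other hand, for $t\notin X$ at least half of the senders would make the move $r_\theta$ as type $\theta$. Unless such a sender is counted in $\kappa^*$, her best value is at most $u^*_\theta+\eta<g^k_\theta-\eta$, so she is a pessimist. Hence $\pi^k_\theta+\kappa^*\ge\frac12$ outside $X$, a contradiction.
\end{proof}

\subsection{Zero memory factor and extreme values of $q$}
\label{nomemory}

The effect described above is absent from the two-population version of the transport equation of Perepelitsa (2019). There every sender records the mean answer. In Table \ref{table:out}, if all senders strictly prefer Out at the start and fewer than $2/3$ of the receivers answer $b_1$, then nobody ever enters, whatever the value of $\mu$.

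The process behind that equation behaves differently. For this game it corresponds to $q=1$ in \eqref{kinetic}. Let $\mu\in(0,1)$, take admissible data, and put $D=\{({\rm In},a_1)\}$. Inequality \eqref{sigma} holds for every $q$, and here $\eps=0$ and $\rho\to0$. So $\sigma$ is nondecreasing. A sender enters if her last $K$ answers were $b_1$ and her total before them was at most $2/\mu$. Hence $\liminf p_D\ge(\lim\sigma)^K>0$. Now \eqref{sigma} gives $\sigma\to1$, and then $p_D\to1$. Part (c) of the next theorem shows that with $q=1$ longer chains of forward induction can fail.

\begin{table}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & $b_1$ & $b_2$ & $b_3$ \\
Out & $(0,0)$ & $(0,0)$ & $(0,0)$ \\
In, $a_1$ & $(1,1)$ & $(-26,0)$ & $(-26,0)$ \\
In, $a_2$ & $(-1,0)$ & $(-1,1)$ & $(1,0)$ \\
In, $a_3$ & $(-1,0)$ & $(-1,0)$ & $(-1,1)$ \\
\bottomrule
\end{tabular}
\caption{EFR deletes $a_3$, $b_3$, $a_2$, $b_2$ and Out, in this order. If $a_1$ and $b_1$ are removed from the game, EFR selects Out, although every set closed under best replies contains $a_2$. \label{table:q1}}
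\end{table}

\begin{theorem}
\label{th:sharp}
The conclusion of Theorem \ref{th:efr} fails in each of the following cases.
\begin{itemize}
\item[(a)] Let $\mu=0$ and $q\in(0,1]$, and let there be a single type. Suppose that the move $r^*$, with message $m^*$, is the unique best reply to the answers $(b^*_m)$. Suppose also that $b^*_{m^*}$ is the unique best reply to $r^*$, and that every other $b^*_m$ is the unique best reply to some belief. Then for some admissible data $p_{r^*}(t)\to1$ exponentially fast. This applies to Out in Table \ref{table:out}, and to every strict equilibrium of the bimatrix game in Corollary \ref{cor:burn}.
\item[(b)] Let $q=0$. In Table \ref{table:out}, for some admissible data nobody ever enters.
\item[(c)] Let $q=1$ and $\mu=2/3$. In Table \ref{table:q1}, for some admissible data the frequency of entry tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
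(a) Choose $\gamma\in(0,1)$ so small that a sender makes the move $r^*$ whenever all the numbers
\[
Z_m=\sum_{b\ne b^*_m}x_{m,b}-\gamma\sum_bx_{m,b}
\]
are negative. Then $1-p_{r^*}\le\Phi$, where $\Phi=\sum_m\EE\,e^{Z_m}$. Choose $s>0$ with $se^{1-\gamma}+e^{-\gamma}\le1-s$. As long as $\beta_{m,b^*_m}\ge1-s$ for all $m$, a recorded answer multiplies $e^{Z_m}$ by at most $1-s$ in the mean. Answers to each message are recorded at rate at least $q$, so $\dot\Phi\le-qs\Phi$.

Suppose that initially, for all but a share $s/2$ of the receivers, each $b^*_m$ is the unique best reply. Such a receiver keeps these answers while he sees only $r^*$. So, on the same time interval,
\[
1-\beta_{m,b^*_m}(t)\le\frac s2+\int_0^t\Phi\le\frac s2+\frac{\Phi(0)}{qs}.
\]
Give the senders counts on the $b^*_m$ so large that $\Phi(0)<qs^2/2$. Then the right-hand side is less than $s$, and the bounds hold for all time. The remaining share $s/2$ of the receivers can be used to make the beliefs diffuse.

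(b) A sender who prefers Out records no answer to In, so her belief about it never changes.

(c) Let every sender start with total count $3/2$ for In, and every receiver with total count $3/2$. These totals are preserved. A receiver who sees $a_i$ answers $b_i$ until he meets the next entrant. A sender's belief $\xi$ about In is updated by $\xi'=\frac13\xi+\frac23e_b$.

Let $\beta_i$ be the share of receivers who answer $b_i$, let $p_i$ be the frequency of $a_i$, and put $P=p_1+p_2$. The action $a_3$ is never used. Let $s_j$ be the share of senders with $\xi_1\ge1-3^{-j}$, so that $s_0=1$ and $p_1\le s_3$. If no sender starts with $\xi_3=1/2$, then $a_2$ is played exactly when $\xi_3>1/2$. System \eqref{kinetic} gives
\[
\dot\beta_3=-P\beta_3,\quad\dot\beta_1=p_1-P\beta_1,\quad\dot p_2=\beta_3-p_2,\quad\dot s_j=\beta_1s_{j-1}-s_j\quad(j=1,2,3).
\]
Take admissible data with $\beta_3=p_2=1/20$, $\beta_1=1/40$ and $s_1=0$. As long as $\beta_1\le\beta_3$ and $P\le1/6$,
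\[
\Big(\frac{p_2}{\beta_3}\Big)'=1-(1-P)\frac{p_2}{\beta_3},\qquad
\Big(\frac{s_j}{\beta_3^j}\Big)'\le\frac{s_{j-1}}{\beta_3^{j-1}}-\frac12\,\frac{s_j}{\beta_3^j}.
\]
It follows that $\beta_3\le p_2\le2\beta_3$ and $s_j\le(2\beta_3)^j$. Hence $P\le2\beta_3+8\beta_3^3\le0.101$, and
\[
\Big(\frac{\beta_1}{\beta_3}\Big)'=\frac{p_1}{\beta_3}\le8\beta_3^2\le-8\dot\beta_3,\qquad\text{so}\qquad\frac{\beta_1}{\beta_3}\le\frac12+\frac{8}{20}<1.
\]
The two conditions therefore hold for all time. Finally $\dot\beta_3\le-\beta_3^2$, so $\beta_3\to0$ and $P\to0$.
\end{proof}

In part (c) it takes three favorable answers to attract an entrant who plays $a_1$. The favorable receivers then multiply at a rate cubic in their share, and the slowly vanishing move $a_2$ removes them faster than that. Partial feedback makes the rate linear, by Lemma \ref{lem:seed}.

\section{Appendix: the mean-field limit}

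We first show that \eqref{kinetic} is well posed. Given continuous curves $U=(p,\beta)$, run one sender and one receiver as in section \ref{priors}, and let $\mathcal F(U)$ be the resulting curves of frequencies. For two inputs $U,U'$, use the same priors, matching times, types and coins, and couple the observations optimally. The agents stay identical until an observation differs. Hence
\[
|\mathcal F(U)(t)-\mathcal F(U')(t)|\le C\int_0^t|U-U'|\,ds,
\]
and Picard iteration gives a unique fixed point on every finite interval. For given $U$ the equations \eqref{kinetic} are linear with bounded generators, so their solution is unique as well. No continuity of the best replies is needed.

Now take $N$ senders and $N$ receivers, with independent priors drawn from $f^S_0$ and $f^R_0$. Matches occur at total rate $N$. In each match the sender, her partner, and the receivers she may hear from are chosen uniformly and independently. Let $p^N$ and $\beta^N$ be the empirical frequencies. Given the past, the sender, her type and her coins, the answers $b_m$ are independent with laws $\beta^N_m$. Given the past and the partner, the move has law $p^N$.

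We use a standard coupling; see Sznitman (1991). Give each agent a copy with the same prior, matching times, types and coins. The observations of the copy are obtained from the true ones through optimal couplings of $\beta^N_m$ with $\beta_m(t)$, and of $p^N$ with $p(t)$. The marked point process that drives the copies of the senders has a deterministic intensity, so it is Poisson. These copies are therefore independent, with law $f^S_t$. In the same way the copies of the receivers are independent, with law $f^R_t$.

Let $Nd(t)$ be the expected number of agents who differ from their copies. Then
\[
\EE|p^N-p|+\EE|\beta^N-\beta|\le C\big(d+N^{-1/2}\big).
\]
An agent separates from her copy only when an observation is altered, so $d(t)\le C\int_0^t(d+N^{-1/2})\,ds$. By Gronwall's inequality,
\[
\EE|p^N(t)-p(t)|+\EE|\beta^N(t)-\beta(t)|\le Ce^{Ct}N^{-1/2}.
\]
Under the hypotheses of Theorem \ref{th:efr}, the expected frequency of non-rationalizable outcomes in the finite population, averaged over $[0,T]$, is therefore $O(T^{-c}+e^{CT}N^{-1/2})$. It tends to zero as $N\to\infty$ when $T$ is a small multiple of $\log N$. We make no claim about the limit $T\to\infty$ with $N$ fixed.

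\end{document}
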